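\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.5cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\bs}{b^\star}
\newcommand{\lin}{\mathcal L}
\newcommand{\li}{\lambda_{\rm in}}
\newcommand{\lo}{\lambda_{\rm out}}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\curv}{curv}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cs}{cs}
\DeclareMathOperator{\ct}{ct}
\DeclareMathOperator{\md}{md}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\id}{id}

\title{Sharp convergence of empirical barycenters in Alexandrov spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

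\begin{abstract}
Le Gouic, Paris, Rigollet and Stromme proved that, in nonnegative curvature, empirical barycenters have mean squared error at most $4\sigma^2/(k^2n)$ when the geodesics issuing from the barycenter extend far enough to make an explicit coefficient $k$ positive. We obtain the optimal form of this theorem. The error is at most $(2/k-1)^2\sigma^2/n$, and convex hypersurfaces show that this constant cannot be lowered for any value of the extension parameters. No finite constant exists for $k\le0$, and uniqueness can fail for $k<0$. We also extend the dimension-free parametric rate to every lower curvature bound, and to extensions that vary from point to point, with $k$ positive only on average.
\end{abstract}

\maketitle

\section{Introduction}

In a Hilbert space, the average $b_n$ of $n$ independent copies of a random variable with mean $\bs$ and variance $\sigma^2$ has mean squared error exactly $\sigma^2/n$. For averages in a curved space one hopes for an inequality
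\begin{equation}\label{eq:goal}
\E\, d^2(b_n,\bs)\le \frac{C\sigma^2}{n},
\end{equation}
with $C$ independent of $n$ and of the dimension. The least such $C$ is the statistical price of curvature. In nonpositive curvature it equals $1$. This paper computes it in nonnegative curvature, under the extendibility hypothesis of Le Gouic, Paris, Rigollet and Stromme~\cite{LPRS}, and then weakens their assumptions.

\subsection{Barycenters}

Let $(S,d)$ be a complete separable geodesic space, and let $\mathcal P_2(S)$ denote the Borel probability measures on $S$ with finite second moment. A \emph{barycenter} of $P\in\mathcal P_2(S)$ is a minimizer $\bs$ of $b\mapsto\int d^2(b,x)\ud P(x)$, and the minimum $\sigma^2$ is the \emph{variance} of $P$. Given independent $X_1,\dots,X_n$ with law $P$, an \emph{empirical barycenter} $b_n$ is a barycenter of $P_n=\frac1n\sum_i\delta_{X_i}$. As in~\cite{LPRS}, we assume that $\bs$ and $b_n$ exist, and we take $b_n$ measurable.

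Extendible geodesics were brought into this problem by Ahidar-Coutrix, Le Gouic and Paris~\cite{ALP}. They used them to prove variance inequalities, and deduced rates that depend on metric entropy. The dimension-free bound \eqref{eq:goal} in nonnegative curvature is due to~\cite{LPRS}; see~\cite{CNR} for an exposition. To our knowledge, in that generality their constant has not been improved, nor has their condition been shown to be necessary.

More is known under \emph{upper} curvature bounds. Following Brunel and Serres~\cite{BS}, the recent papers of Boukhateb, Brunel and Stromme~\cite{BBS} and of Sch\"otz~\cite{Sch} prove dimension-free rates in $\mathrm{CAT}(\kappa)$ spaces, on all balls of radius less than $\pi/(2\sqrt\kappa)$ when $\kappa>0$. The constant $C=1$ for all $\mathrm{CAT}(0)$ spaces is in~\cite{BBS}. These results do not apply to spaces with no upper curvature bound, such as the Wasserstein space. On the negative side, slow rates on spheres appear in~\cite{EH}, and lower bounds for estimating barycenters in~\cite{HEH}.

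\subsection{Overview of main results}

Geodesics have constant speed and are globally minimizing. For $\li,\lo\in(0,\infty)$, a geodesic defined on $[0,1]$ is \emph{$(\li,\lo)$-extendible} if it is the restriction of a geodesic defined on $[-\li,1+\lo]$. Put
\begin{equation}\label{eq:k}
k=\frac{\lo}{1+\lo}-\frac1{\li}.
\end{equation}
Call $(S,P,\bs)$ \emph{admissible} if $\curv(S)\ge0$, the point $\bs$ is a barycenter of $P\in\mathcal P_2(S)$, and for $P$-almost every $x$ some geodesic from $\bs$ to $x$ is $(\li,\lo)$-extendible. For admissible triples with $k>0$, the main theorem of~\cite{LPRS} gives \eqref{eq:goal} with $C=4/k^2$.\footnote{The informal statement in the introduction of the preprint of~\cite{LPRS} displays $4/k$, whereas the theorems from which it is derived give $4/k^2$. By Theorem~\ref{thm:main}\ref{it:lower}, the value $4/k$ is not valid for $k<4-2\sqrt3$.}

\begin{thm}[Main theorem]\label{thm:main}
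Fix $\li,\lo>0$ and define $k$ by \eqref{eq:k}.
\begin{enumerate}[label=\rm(\arabic*)]
\item\label{it:upper} If $k>0$, then for every admissible triple the barycenter is unique and, for all $n\ge1$,
\[
\E\, d^2(b_n,\bs)\le\Big(\frac2k-1\Big)^2\,\frac{\sigma^2}{n}.
\]
\item\label{it:lower} Let $C<(2/k-1)^2$ if $k>0$, and let $C$ be arbitrary if $k\le0$. For every sufficiently large $n$ there is an admissible triple for which \eqref{eq:goal} fails, however $b_n$ is chosen. In it, $S$ is a convex hypersurface of a Euclidean space and $P$ has finite support.
\item\label{it:nonunique} If $k<0$, there is an admissible triple in which $S$ is a convex surface in $\R^3$, $P$ has three atoms, and the barycenter of $P$ is not unique.
\end{enumerate}
\end{thm}

The best constant in \eqref{eq:goal} is thus known for every pair $(\li,\lo)$. It tends to the Hilbert value $1$ as the extensions become long, whereas $4/k^2$ tends to $4$. The upper bound comes from a deterministic inequality, Theorem~\ref{thm:master}. The new step in its proof is to work in the tangent cone at a third point, which is a barycenter of $\bs$, $b_n$ and the outer endpoints of the extended geodesics.

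The threshold $k>0$ cannot be moved, but nonnegative curvature and uniform extendibility can both be dropped. For each $\kappa\in\R$ we define in \eqref{eq:kkappa} a coefficient $k_\kappa$ of an extendible geodesic, with $k_0=k$. The following statement is part of Theorem~\ref{thm:risk}.

\begin{thm}\label{thm:intro2}
Let $\curv(S)\ge\kappa$, and let $P\in\mathcal P_2(S)$ have barycenter $\bs$. Let $k\in L^2(P)$ be a function such that, for $P$-almost every $x$, some geodesic from $\bs$ to $x$ has an extension with $k_\kappa\ge k(x)$. If $Pk:=\int k\ud P>0$, then $\bs$ is unique and
\[
\E\, d^2(b_n,\bs)\le\frac{24+32\Var_P(k)}{(Pk)^2}\,\frac{\sigma^2}{n}.
\]
\end{thm}

Positivity on average already appears in the tail bound of~\cite[Section~3.3]{LPRS}, which is phrased in terms of their hugging function. That result also requires $P$ to be subgaussian and the hugging function to be uniformly bounded below. Its authors note that the uniform bound keeps the support away from the cut locus, and they expect that it can be removed. Theorem~\ref{thm:intro2} requires neither subgaussian tails nor a uniform bound. Section~\ref{sec:examples} gives applications to the Wasserstein space and to manifolds with no prescribed upper curvature bound.

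Our optimality statements concern the empirical barycenter and the class of all nonnegatively curved spaces. We do not claim optimal constants for $\kappa\neq0$, or within a particular space such as the Wasserstein space.

\section{Geometry and barycenters}

\subsection{Preliminaries}

Throughout, $S$ is a complete geodesic space with $\curv(S)\ge\kappa$ in the sense of Alexandrov. Separability is used only in probabilistic statements. Our references are~\cite{BGP,AKP}. When $\kappa>0$ we exclude, as usual, the exceptional one-dimensional spaces, so that distances are at most $\pi/\sqrt\kappa$ and perimeters at most $2\pi/\sqrt\kappa$.

Let $\sn_\kappa$ solve $f''+\kappa f=0$ with $f(0)=0$ and $f'(0)=1$, and put
\[
\cs_\kappa=\sn_\kappa',\qquad \ct_\kappa=\cs_\kappa/\sn_\kappa,\qquad \md_\kappa(r)=\int_0^r\sn_\kappa .
\]
If $\ell=d(p,x)$ and $r=d(p,y)$ are positive, the comparison angle $\sphericalangle^\kappa_p(x,y)$ is given by
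\begin{equation}\label{eq:cos}
\frac{\md_\kappa(d(x,y))-\md_\kappa(\ell)}{\sn_\kappa(\ell)}
=\ct_\kappa(\ell)\md_\kappa(r)-\sn_\kappa(r)\cos\sphericalangle^\kappa_p(x,y),
\end{equation}
provided, for $\kappa>0$, that the perimeter is less than $2\pi/\sqrt\kappa$. This angle is nondecreasing in $\kappa$. It does not increase when $x$ or $y$ moves away from $p$ along a geodesic, and it is at most the angle between any geodesics from $p$ to $x$ and to $y$.

We write $T_pS$ for the tangent cone at $p$, with metric $\|u-v\|$ and bracket $\langle u,v\rangle=\|u\|\|v\|\cos\sphericalangle(u,v)$. The symbol $\log_px$ denotes the initial velocity of any geodesic $[0,1]\to S$ from $p$ to $x$. Nonnegative multiples of such vectors are dense in $T_pS$. If $\kappa=0$, then
\begin{equation}\label{eq:log}
d(x,y)\le\|\log_px-\log_py\|
\end{equation}
for all choices of the logarithms. Moreover, for every $y\in S$ and every geodesic $\gamma$ of speed $\ell$,
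\begin{equation}\label{eq:concave}
t\mapsto d^2(\gamma(t),y)-t^2\ell^2\quad\text{is concave.}
\end{equation}

Let $\lin_pS$ be the set of $v\in T_pS$ that have an opposite, that is, a vector $-v$ of the same norm with $\langle v,-v\rangle=-\|v\|^2$. We use two known facts, valid at every point and in any dimension.

\begin{thm}\label{thm:toolbox}
Let $p\in S$.
\begin{enumerate}[label=\rm(\arabic*)]
\item\label{it:lin} $\lin_pS$ is a Hilbert space, and $v\mapsto\langle v,u\rangle$ is linear on $\lin_pS$ for each $u\in T_pS$.
\item\label{it:polar} For each $v\in T_pS$ there is $v^*\in T_pS$ such that $\|v^*\|\le\|v\|$ and $\langle v,u\rangle+\langle v^*,u\rangle\ge0$ for all $u\in T_pS$.
\end{enumerate}
\end{thm}

The Hilbert structure and the polar vectors $v^*$ are in~\cite[Sections 11.5 and 11.6]{AKP}. Linearity follows from~\cite[Section 2.2]{LPRS}, where the map is shown to be convex and odd. That argument uses neither separability nor the fact that $p$ is a barycenter.

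\subsection{Tangent cone at a barycenter}

The linear structure of the tangent cone at a barycenter was developed in~\cite{Oht,Yok,LG,LPRS}. We include proofs of the versions that we need. The second part of the next lemma can also be read off from the gradient exponential map of Perelman and Petrunin~\cite[Section 14.7]{AKP}.

\begin{lem}\label{lem:finite}
Let $\curv(S)\ge0$, and let $f=\sum_iw_id^2(y_i,\cdot)$ be a finite sum with weights $w_i>0$ of total mass $W$. Let $z\in S$ and $Y_i=\log_zy_i$.
\begin{enumerate}[label=\rm(\arabic*)]
\item\label{it:atmin} If $z$ minimizes $f$, then every $Y_i$ lies in $\lin_zS$, $\sum_iw_iY_i=0$, and $f\le f(z)+Wd^2(z,\cdot)$.
\item\label{it:descent} Suppose that all finitely supported probability measures on $S$ have barycenters. If every $Y_i$ lies in $\lin_zS$, then
\[
\min f\le f(z)-\frac1W\Big\|\sum_iw_iY_i\Big\|^2 .
\]
\end{enumerate}
\end{lem}

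\begin{proof}
We may assume $W=1$. For $u=\log_zy$, inequality \eqref{eq:log} gives
\begin{equation}\label{eq:parab}
f(y)\le f(z)-2\sum_iw_i\langle Y_i,u\rangle+\|u\|^2 .
\end{equation}

\ref{it:atmin} Letting $y$ tend to $z$ along a geodesic, and using density, we get $\sum_iw_i\langle Y_i,u\rangle\le0$ for all $u\in T_zS$. Add these inequalities for $u=Y_j$ and $u=Y_j^*$. Each term $\langle Y_i,Y_j\rangle+\langle Y_i,Y_j^*\rangle$ is nonnegative, so each vanishes. For $i=j$ this says $\langle Y_j,Y_j^*\rangle=-\|Y_j\|^2$. As $\|Y_j^*\|\le\|Y_j\|$, the vector $Y_j^*$ is opposite to $Y_j$. Taking $u=\sum_iw_iY_i$ now shows that this sum is zero, and \eqref{eq:parab} gives the last claim.

\ref{it:descent} Put $\bar Y=\sum_iw_iY_i$ and consider the convex function
\[
\psi(t)=\max_{y\in S}\big\{t\,[f(z)-f(y)]-(1-t)\,d^2(z,y)\big\},\qquad 0<t\le1 .
\]
A maximizer $y_t$ minimizes $tf+(1-t)d^2(z,\cdot)$, so part~\ref{it:atmin} gives $\psi(t)\le d^2(z,y_t)$. With $y=y_t$ frozen, the expression in braces is an affine function that supports $\psi$ at $t$. Its slope is $(\psi(t)+d^2(z,y_t))/t\ge2\psi(t)/t$. Hence $\psi(t)/t^2$ is nondecreasing.

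By \eqref{eq:parab}, $\psi(t)\ge2t\langle\bar Y,\log_zy\rangle-d^2(z,y)$ for all $y$. Take $y$ at distance $t\|\bar Y\|$ from $z$ on a fixed geodesic and let $t\to0$. Then let the direction of the geodesic approach that of $\bar Y$. We obtain $f(z)-\min f=\psi(1)\ge\|\bar Y\|^2$.
\end{proof}

\begin{lem}\label{lem:mean}
Let $\curv(S)\ge\kappa$, and let $p$ be a barycenter of $P\in\mathcal P_2(S)$. Suppose that, for all $x$ in a Borel set $A$ of full measure, some geodesic from $p$ to $x$ extends backward beyond $p$. Then $\log_p$ is uniquely defined and continuous on $A$, with values in $\lin_pS$, and
\[
\int\log_px\ud P(x)=0,\qquad \E\Big\|\frac1n\sum_{i=1}^n\log_pX_i\Big\|^2=\frac{\sigma^2}n .
\]
\end{lem}

\begin{proof}
We may assume $\kappa\le0$. Let $x\in A\setminus\{p\}$, let $v$ be the initial velocity of the given geodesic, and let $x^-\neq p$ lie on its backward extension. This extension provides $-v$, so $v\in\lin_pS$. If $x_j\to x$, then for any choice of $v_j=\log_px_j$,
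\[
\sphericalangle(-v,v_j)\ge\sphericalangle_p^\kappa(x^-,x_j)\longrightarrow\pi .
\]
Thus $\langle v,v_j\rangle=-\langle-v,v_j\rangle\to\|v\|^2$, and $v_j\to v$. This proves uniqueness and continuity, both of which are clear at $x=p$. In particular $\log_pX_1$ is a separably valued, square-integrable random vector in $\lin_pS$.

Let $\eta$ be a geodesic from $p$ with initial velocity $u$. The first variation inequality reads
\[
\limsup_{t\downarrow0}\frac{d^2(x,\eta(t))-d^2(x,p)}t\le-2\langle\log_px,u\rangle .
\]
For $t\le1$ the quotients are dominated by $\|u\|(2d(x,p)+\|u\|)$, and their $P$-integrals are nonnegative. Fatou's lemma gives $\langle\int\log_p\ud P,u\rangle\le0$. By density this holds for all $u\in T_pS$, so the integral is zero. The last identity is the variance formula in a Hilbert space.
\end{proof}

\section{Main results}

\subsection{Hugging under a general curvature bound}

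For a $(\li,\lo)$-extendible geodesic of length $\ell>0$, define
\begin{equation}\label{eq:kkappa}
k_\kappa=\min\{1,\ell\ct_\kappa(\ell)\}-\ell\ct_\kappa\big((1+\lo)\ell\big)-\ell\ct_\kappa(\li\ell).
\end{equation}
For $\ell=0$ we use the limit of this expression, which is \eqref{eq:k}. For $\kappa=0$ it equals \eqref{eq:k} for every $\ell$. The case $\kappa=0$ of the next result is the lower bound on the hugging function in~\cite[Section 4.1]{LPRS}. We write $\kappa_+=\max\{\kappa,0\}$.

\begin{thm}\label{thm:hug}
Let $\curv(S)\ge\kappa$, and let $v$ be the initial velocity of a $(\li,\lo)$-extendible geodesic from $p$ to $x$. Then $k_\kappa\le1$, and for every $y$ with $r=d(p,y)>0$,
\begin{equation}\label{eq:hug}
d^2(x,y)-d^2(x,p)\ge2k_\kappa\md_{\kappa_+}(r)-2\,\frac{\sn_{\kappa_+}(r)}r\,\langle v,\log_py\rangle .
\end{equation}
\end{thm}

\begin{proof}
The case $x=p$ follows from $2\md_{\kappa_+}(r)\le r^2$. Let $\ell=d(p,x)>0$. If $\kappa>0$, it suffices to prove the claim for all smaller positive curvature bounds and pass to the limit. We may therefore assume that all comparison angles are defined. We drop the index $\kappa$ from the trigonometric functions.

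Let $x^+$ and $x^-$ be the endpoints of the extension. They lie at distances $\ell_+=(1+\lo)\ell$ and $\ell_-=\li\ell$ from $p$. Put
\[
\Gamma=\ct(\ell_+)+\ct(\ell_-)=\frac{\sn(\ell_++\ell_-)}{\sn(\ell_+)\sn(\ell_-)}\ge0 .
\]
In particular $k_\kappa\le1$. Let $\vartheta=\sphericalangle(v,\log_py)$ and $\vartheta'=\sphericalangle^\kappa_p(x,y)$. Then $\sphericalangle_p^\kappa(x^+,y)\le\vartheta'$ and $\sphericalangle_p^\kappa(x^-,y)\le\pi-\vartheta$, so \eqref{eq:cos} gives
\begin{equation}\label{eq:twoends}
\sum_\pm\frac{\md(d(x^\pm,y))-\md(\ell_\pm)}{\sn(\ell_\pm)}\le\Gamma\md(r)-\sn(r)(\cos\vartheta'-\cos\vartheta).
\end{equation}
Since $d(x^+,y)+d(x^-,y)\ge\ell_++\ell_-$, there is $h\in[-\ell_+,\ell_-]$ with $d(x^\pm,y)\ge\ell_\pm\pm h$. The function $\md$ is increasing on the range of distances, and $\md(a+h)-\md(a)=\cs(a)\md(h)+\sn(a)\sn(h)$. The left side of \eqref{eq:twoends} is therefore at least $\Gamma\md(h)\ge0$. Hence
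\begin{equation}\label{eq:angle}
\cos\vartheta'\le\cos\vartheta+\Gamma\,\frac{\md(r)}{\sn(r)} .
\end{equation}

If $\kappa\le0$, then $\vartheta'\le\sphericalangle^0_p(x,y)$ and $\md(r)/\sn(r)\le r/2$. Consequently
\[
d^2(x,y)-\ell^2\ge r^2-2\ell r\cos\vartheta'\ge(1-\ell\Gamma)r^2-2\ell r\cos\vartheta,
\]
which is \eqref{eq:hug}. If $\kappa>0$, then $t^2$ is a convex function of $\md(t)$, because its derivative $2t/\sn(t)$ is increasing. The tangent line at $t=\ell$ and \eqref{eq:cos} give
\[
d^2(x,y)-\ell^2\ge2\ell\big(\ct(\ell)\md(r)-\sn(r)\cos\vartheta'\big),
\]
and \eqref{eq:hug} follows from \eqref{eq:angle}.
\end{proof}

\subsection{A master theorem}

For $0<k\le1$, put
\[
C_0(k)=\frac2k-1,\qquad C_\kappa(k)=\frac2k\quad(\kappa\ne0).
\]

\begin{thm}\label{thm:master}
Let $\curv(S)\ge\kappa$ and $p\in S$. For $1\le i\le n$, let $\gamma_i$ be a $(\lambda_{{\rm in},i},\lambda_{{\rm out},i})$-extendible geodesic from $p$ to a point $x_i$, with initial velocity $v_i$ and coefficient $k_i$ given by \eqref{eq:kkappa}. Put $\bar v=\frac1n\sum_iv_i\in\lin_pS$ and $\bar k=\frac1n\sum_ik_i$. If $\bar k>0$, then every barycenter $q$ of $\frac1n\sum_i\delta_{x_i}$ satisfies
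\[
d(p,q)\le C_\kappa(\bar k)\,\|\bar v\| .
\]
\end{thm}

\begin{proof}
Put $m=\|\bar v\|$ and $F=\frac1n\sum_i\big(d^2(x_i,\cdot)-d^2(x_i,p)\big)$. We may assume $r=d(p,q)>0$. Averaging \eqref{eq:hug} and using $F(q)\le0$, we get $0<\bar k\md_{\kappa_+}(r)\le m\sn_{\kappa_+}(r)$. Since $\md_{\kappa_+}(r)\ge\frac r2\sn_{\kappa_+}(r)$, it follows that $r\le2m/\bar k$. This settles the case $\kappa\neq0$.

Now let $\kappa=0$. We may assume that all finitely supported probability measures have barycenters. Indeed, an ultrapower of $S$ is a complete geodesic space of nonnegative curvature that contains $S$ isometrically. In it such barycenters exist, as ultralimits of approximate minimizers. Passing to the ultrapower changes neither $\inf F$ nor the angles between the $\gamma_i$. So $q$ remains a barycenter and $m$ is unchanged.

\smallskip
\emph{Step 1: a lower bound for $F$.} Let $\gamma_i$ also denote the extension. Put
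\[
a_i=\frac1{1+\lambda_{{\rm out},i}},\qquad a_i'=\frac1{\lambda_{{\rm in},i}},\qquad\theta=\frac{\bar k}2,\qquad H_i(t,y)=d^2(\gamma_i(t),y)-t^2\|v_i\|^2,
\]
so that $k_i=1-a_i-a_i'$. Define
\[
G(y)=\frac1n\sum_{i=1}^n\big[a_iH_i(1/a_i,y)+a_i'\,d^2(p,y)\big].
\]
Up to an additive constant, $G$ is a positive combination of squared distances, of total mass $1-2\theta$, in which $p$ has positive weight. As in~\cite{ALP}, concavity \eqref{eq:concave} along the outward extension gives $H_i(1,y)\ge(1-a_i)d^2(p,y)+a_iH_i(1/a_i,y)$. Averaging over $i$,
\begin{equation}\label{eq:FG}
F\ge G+2\theta\,d^2(p,\cdot).
\end{equation}

Let $x_i^+=\gamma_i(1/a_i)$ and $x_i^-=\gamma_i(-1/a_i')$. By the Cauchy--Schwarz and triangle inequalities,
\[
a_id^2(x_i^+,y)+a_i'd^2(x_i^-,y)\ge\frac{d^2(x_i^+,x_i^-)}{1/a_i+1/a_i'}=\Big(\frac1{a_i}+\frac1{a_i'}\Big)\|v_i\|^2 .
\]
In other words, $a_iH_i(1/a_i,y)\ge-a_i'H_i(-1/a_i',y)$. By \eqref{eq:log},
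\[
a_i'H_i(-1/a_i',y)\le a_i'd^2(p,y)+2\langle v_i,\log_py\rangle .
\]
Hence $G(y)\ge-2\langle\bar v,\log_py\rangle\ge-2m\,d(p,y)$, and so
\begin{equation}\label{eq:Glow}
G+\theta\,d^2(p,\cdot)\ge-\frac{m^2}\theta .
\end{equation}

\smallskip
\emph{Step 2: an upper bound for $F$.} Lemma~\ref{lem:finite}\ref{it:descent} at $p$ gives $F(q)\le-m^2$. Lemma~\ref{lem:finite}\ref{it:atmin} at $q$ then gives
\begin{equation}\label{eq:Fup}
F\le-m^2+d^2(q,\cdot).
\end{equation}

\smallskip
\emph{Step 3: an auxiliary barycenter.} Let $z$ minimize $G+d^2(q,\cdot)$, and put $u_p=\log_zp$ and $u_q=\log_zq$. By Lemma~\ref{lem:finite}\ref{it:atmin}, these two vectors and all the $\log_zx_i^+$ lie in $\lin_zS$, and
\[
\frac1n\sum_{i=1}^n\big(a_i\log_zx_i^++a_i'u_p\big)=-u_q .
\]
Apply Lemma~\ref{lem:finite}\ref{it:descent} at $z$ to $G+\theta d^2(p,\cdot)$. Its total mass is $1-\theta$, and its weighted sum of logarithms is $\theta u_p-u_q$. With \eqref{eq:Glow}, this gives
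\[
-\frac{m^2}\theta\le G(z)+\theta\|u_p\|^2-\frac{\|\theta u_p-u_q\|^2}{1-\theta}.
\]
On the other hand, \eqref{eq:FG} and \eqref{eq:Fup} give $G(z)\le-m^2+\|u_q\|^2-2\theta\|u_p\|^2$. Eliminating $G(z)$, we find
\[
\frac{1-\theta}\theta\,m^2\ \ge\ \theta\|u_p\|^2-\|u_q\|^2+\frac{\|\theta u_p-u_q\|^2}{1-\theta}\ =\ \frac\theta{1-\theta}\,\|u_p-u_q\|^2 .
\]
By \eqref{eq:log} at $z$, we conclude that $d(p,q)\le\|u_p-u_q\|\le\frac{1-\theta}\theta m=(2/\bar k-1)m$.
\end{proof}

\subsection{Risk bounds}

The next result contains Theorem~\ref{thm:main}\ref{it:upper} and Theorem~\ref{thm:intro2}.

\begin{thm}\label{thm:risk}
Let $\curv(S)\ge\kappa$, and let $P\in\mathcal P_2(S)$ have barycenter $\bs$. Let $k\in L^1(P)$ satisfy $Pk>0$. Suppose that, for $P$-almost every $x$, some geodesic from $\bs$ to $x$ has an extension with $k_\kappa\ge k(x)$. Then $\bs$ is the only barycenter of $P$, and the following hold.
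\begin{enumerate}[label=\rm(\arabic*)]
\item The sequence $\sqrt n\,d(b_n,\bs)$ is bounded in probability.
\item If $k$ is constant, then $\E\,d^2(b_n,\bs)\le C_\kappa(k)^2\sigma^2/n$ for all $n$.
\item If $k\in L^2(P)$, then
\[
\sup_{n\ge1}\,n\,\E\,d^2(b_n,\bs)\le\frac{24+32\Var_P(k)}{(Pk)^2}\,\sigma^2,\qquad
\limsup_{n\to\infty}\,n\,\E\,d^2(b_n,\bs)\le C_\kappa(Pk)^2\sigma^2 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Integrating \eqref{eq:hug} and using Lemma~\ref{lem:mean}, we get for $y\ne\bs$
\[
\int\big(d^2(x,y)-d^2(x,\bs)\big)\ud P(x)\ge2\,Pk\,\md_{\kappa_+}(d(\bs,y))>0 .
\]
This proves uniqueness. Let $\bar v_n=\frac1n\sum_i\log_{\bs}X_i$, so that $\E\|\bar v_n\|^2=\sigma^2/n$. Since $C_\kappa$ is decreasing, Theorem~\ref{thm:master} gives, almost surely on the event $\{P_nk>0\}$,
\begin{equation}\label{eq:path}
d(b_n,\bs)\le C_\kappa(P_nk)\,\|\bar v_n\| .
\end{equation}
This implies (2). Together with the law of large numbers it also implies (1).

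For (3), put $\bar\ell_n=\frac1n\sum_id(X_i,\bs)$ and $r=d(b_n,\bs)$. The triangle inequality and the minimality of $b_n$ give $\sum_i(r-d(X_i,\bs))^2\le\sum_id^2(X_i,\bs)$, whence $r\le2\bar\ell_n$. Fix $\eta\in(0,1)$ and let $B_n=\{P_nk<(1-\eta)Pk\}$. Since $\E\bar\ell_n\le\sigma$,
\[
n\,\E r^2\le C_\kappa\big((1-\eta)Pk\big)^2\sigma^2
+\frac{8\sigma^2}{(\eta Pk)^2}\,\E\big[n(P_nk-Pk)^2\mathbf 1_{B_n}\big]
+8\,\E\big[n(\bar\ell_n-\E\bar\ell_n)^2\mathbf 1_{B_n}\big].
\]
For the first bound, take $\eta=1/2$, drop the indicators, and use $Pk\le1$. For the second, note that $n(P_nk-Pk)^2$ and $n(\bar\ell_n-\E\bar\ell_n)^2$ converge in law to limits with the same means, so they are uniformly integrable. As $\prob(B_n)\to0$, the last two terms tend to zero. It remains to let $\eta\to0$.
\end{proof}

By \eqref{eq:path}, any deviation inequality for sample means in a Hilbert space also transfers to $b_n$ when $k$ is constant, with the factor $C_\kappa(k)$.

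\subsection{Examples}\label{sec:examples}

\subsubsection{The Wasserstein space}
For a separable Hilbert space $H$, the space $(\mathcal P_2(H),W_2)$ is complete, separable, geodesic and nonnegatively curved~\cite{AGS}.

\begin{cor}
Let $P\in\mathcal P_2(\mathcal P_2(H))$ have barycenter $\mu^\star$, and let $\mu_n$ be an empirical barycenter. Suppose that $P$-almost every $\mu$ equals $(\nabla\varphi_\mu)_\#\mu^\star$, where $\varphi_\mu$ is $\alpha(\mu)$-strongly convex and $\beta(\mu)$-smooth, for measurable functions $0<\alpha<1<\beta$. Assume that $\varrho=\int(\beta-\alpha)\ud P<1$. Then $\mu^\star$ is unique and $W_2(\mu_n,\mu^\star)=O_\prob(n^{-1/2})$. If $\beta\in L^2(P)$, then $\E W_2^2(\mu_n,\mu^\star)=O(1/n)$. If $\beta-\alpha$ is constant, then
\[
\E W_2^2(\mu_n,\mu^\star)\le\Big(\frac{1+\varrho}{1-\varrho}\Big)^2\frac{\sigma^2}n .
\]
\end{cor}

\begin{proof}
We recall the link between regularity and extendibility from~\cite{ALP,LPRS}. The function $\psi=(\varphi_\mu-\frac\alpha2|\cdot|^2)/(\beta-\alpha)$ is convex and $1$-smooth. At $t=-1/(\beta-1)$ and $t=1/(1-\alpha)$, the map $T_t=(1-t)\id+t\nabla\varphi_\mu$ is a positive multiple of $\id-\nabla\psi$ and of $\nabla\psi$, respectively. The vector $x-\nabla\psi(x)$ is a subgradient, at $\nabla\psi(x)$, of the convex function $\psi^*-\frac12|\cdot|^2$. So these two maps induce an optimal coupling, and $(T_t)_\#\mu^\star$ is a geodesic between the two times. Theorem~\ref{thm:risk} applies with $\kappa=0$ and $k=1-\beta+\alpha$.
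\end{proof}

\subsubsection{Manifolds}
The next bound involves neither the dimension nor an upper curvature bound.

\begin{cor}
Let $S$ be a complete connected Riemannian manifold with sectional curvature at least $-1$ and injectivity radius at least $i\in(0,\infty)$. Suppose that $P$ is supported within distance $r$ of a barycenter $\bs$, where $0<r<\frac12\tanh(i/2)$. Then $\bs$ is unique and
\[
\E\,d^2(b_n,\bs)\le\frac{4\sigma^2}{\big(1-2r\coth(i/2)\big)^2\,n}.
\]
\end{cor}

\begin{proof}
Prolong each geodesic to distance $i/2$ on both sides of $\bs$. The result is minimizing, and its coefficient $k_{-1}$ is at least $1-2r\coth(i/2)$. Apply Theorem~\ref{thm:risk}.
\end{proof}

A positive lower curvature bound improves the coefficient. On the unit sphere, extending to a half great circle gives $k_1=\ell\cot\ell$. This is positive for $\ell<\pi/2$, whereas $k_0>0$ requires $\ell<\pi/4$. For balls centered at $\bs$, extendibility therefore reaches the radius obtained in~\cite{BBS,Sch} from upper curvature bounds.

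\section{Sharpness in nonnegative curvature}

This section proves parts \ref{it:lower} and \ref{it:nonunique} of Theorem~\ref{thm:main}. Fix $\li,\lo>0$ and put
\[
L=1+\lo,\qquad\varrho=1-k=\frac1L+\frac1\li .
\]
In our examples, almost all the mass sits at a point $x_0$. A small region of positive curvature lies on the way from $\bs$ to $x_0$, close to $\bs$. It acts as a lens and flattens $d^2(x_0,\cdot)$ as much as extendibility permits. A few distant atoms restore the balance and supply the variance.

\subsection{A family of convex hypersurfaces}

Fix $D\ge1$ and $c\in(0,\varrho)$. A \emph{profile} is a smooth convex function $g$ on $\R^D$ that depends only on $|\xi|$, vanishes near the origin, is affine in $|\xi|$ outside a ball, and satisfies $2g(\xi)\le c|\xi|^2$. Fix a profile $g$, and $s\in(0,1)$ small enough that
\begin{equation}\label{eq:s}
c<\frac1s,\qquad c<\frac1{L-s}+\frac1{\li+s}.
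\end{equation}
For $\eps>0$ let $\phi(t)=\eps^2g(t/\eps)$. Let $K\subset\R^{D+1}$ be the epigraph of $\phi$, and let $N=\partial K$. Our space is
\[
S=\partial\big(K\times[0,\infty)\big)\subset\R^{D+2}
\]
with its length metric. It is the union of the \emph{lid} $K\times\{0\}$ and the \emph{cylinder} $N\times[0,\infty)$. Being a convex hypersurface, it has nonnegative curvature~\cite{AKP08}. It is proper, so barycenters exist.

All asymptotic notation below refers to $\eps\to0$, with the other parameters fixed. We have
\begin{equation}\label{eq:phi}
0\le\phi(t)\le\tfrac c2|t|^2,\qquad\nabla\phi(t)=\mu(t)\,t\quad\text{with}\quad0\le\mu(t)\le C_g\min\{1,\eps/|t|\},
\end{equation}
where $C_g$ depends only on $g$. We identify $S$ with $\R^D\times\R$ through the chart
\[
(t,y)\mapsto\big(t,\ \phi(t)+\max\{y,0\},\ \max\{-y,0\}\big).
\]
The lid is $\{y\ge0\}$ and the cylinder is $\{y\le0\}$. Since $|\nabla\phi|=O(\eps)$, the chart changes lengths by a factor $1+O(\eps)$. Consequently, geodesics whose endpoints converge in the chart converge uniformly to Euclidean segments.

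Let $p=(0,-s)$ and $x_0=(0,1-s)$. The chart is isometric near $p$, which identifies $T_pS$ with $\R^D\times\R$. Fix $R>0$ and $\delta\in(0,1)$, with $\delta$ so small that $R'=(1-\delta)/\delta$ satisfies $\li R'>s$. Put
\[
v_0=(0,1),\qquad v_e=(Re,-R')\quad\text{for }e\in\{\pm e_1,\dots,\pm e_D\},
\]
where $e_1,\dots,e_D$ is the standard basis. Let $\gamma_0(\tau)=(0,\tau-s)$ for $\tau\in[-\li,L]$.

The surface $S^e=\{(t,y):t\in\R e\}$ consists of two flat pieces glued along a curve that is straight outside a set $|t|=O(\eps)$. So $S^e$ is flat outside an $O(\eps)$-neighborhood of $(0,0)$. Let $\gamma_e:[-\li,L]\to S^e$ be the locally straight path with $\gamma_e(0)=p$ and velocity $v_e$. Unfolding the two pieces shows that it is well defined for small $\eps$ and converges uniformly to the segment
\begin{equation}\label{eq:segment}
\tau\mapsto(\tau Re,\,-s-\tau R'),
\end{equation}
which avoids $(0,0)$. Put $x_e=\gamma_e(1)$ and
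\begin{equation}\label{eq:P}
P=(1-\delta)\,\delta_{x_0}+\frac\delta{2D}\sum_e\delta_{x_e}.
\end{equation}
With these weights, the vectors $v_0$ and $v_e$ have mean zero.

\subsection{Extendible geodesics}

The lid is convex in $\R^{D+2}$. A geodesic from the lid to the open cylinder is therefore a straight segment up to its last point in the lid, and a geodesic of the product $N\times[0,\infty)$ afterwards. For $h,h'>0$ this gives
\begin{equation}\label{eq:dist}
d\big((0,h),(t',-h')\big)=\min_{t\in\R^D}\Big\{\sqrt{|t|^2+(h-\phi(t))^2}+\sqrt{d_N^2(t,t')+h'^2}\Big\}.
\end{equation}
Here $d_N$ is the length metric of $N$, which satisfies $|t-t'|\le d_N(t,t')\le(1+O(\eps^2))|t-t'|$. For small $t,t'$, and $h,h'$ in a compact subset of $(0,\infty)$, the expression in braces equals
\begin{equation}\label{eq:taylor}
h+h'+\frac{|t|^2}{2h}+\frac{d_N^2(t,t')}{2h'}-\phi(t)+O(|t|^4+|t'|^4).
\end{equation}
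The remainder is uniform in $\eps$ by \eqref{eq:phi}. If $t'\to0$ as $\eps\to0$, then the minimizers in \eqref{eq:dist} tend to $0$, by the convergence of geodesics noted above.

\begin{lem}\label{lem:ext}
For small $\eps$, the paths $\gamma_0$ and $\gamma_e$ are geodesics of $S$ on the whole interval $[-\li,L]$.
\end{lem}

\begin{proof}
For $\gamma_0$, take $h=L-s$, $h'=\li+s$ and $t'=0$. By \eqref{eq:phi}, the quantity \eqref{eq:taylor} is at least $h+h'+\frac12(1/h+1/h'-c)|t|^2-O(|t|^4)$. By \eqref{eq:s}, the only minimizer is $t=0$ once $\eps$ is small. The endpoints of $\gamma_0$ are thus at distance $L+\li$.

For $\gamma_e$, let $\zeta:[-\li,L]\to S$ be a geodesic with the same endpoints. It converges to the segment \eqref{eq:segment}. In particular it starts in the interior of the lid and leaves the lid at some time $\tau_0$. Let $(t(\tau),z(\tau))$ be its projection from $\R^{D+2}$ to $K\subset\R^D\times\R$. Then $|t(\tau_0)|\to sR/R'>0$.

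This projection is straight before $\tau_0$ and is a geodesic of $N$ afterwards. Varying the exit point in $N$ shows that the jump of its velocity at $\tau_0$ is normal to $N$. Its acceleration is therefore a measure parallel to the normal $(-\nabla\phi,1)$, that is,
\begin{equation}\label{eq:ode}
\ddot t=-\mu(t)\,t\,\ddot z .
\end{equation}
The measure $\ddot z$ vanishes before $\tau_0$, and has an atom of size $O(1)$ at $\tau_0$, where $\mu=O(\eps)$. After $\tau_0$ it is nonnegative, since $\phi$ is convex. Its mass there is $O(\eps)$, since $\dot z=\langle\nabla\phi,\dot t\rangle=O(\eps)$. Hence $\mu(t)\ddot z$ has total variation $O(\eps)$.

Let $e'\perp e$ and $j=\langle t,e'\rangle$. The function $j$ vanishes at both endpoints, so \eqref{eq:ode} gives
\[
\max|j|\le(L+\li)\,\|\ddot j\|_{\rm TV}\le O(\eps)\max|j| .
\]
Thus $j=0$ for small $\eps$, and $\zeta$ lies in $S^e$.

Choose, in the chart of $S^e$, a convex neighborhood of the segment \eqref{eq:segment} whose closure avoids $(0,0)$. For small $\eps$ it contains both $\zeta$ and $\gamma_e$, and it is flat. Being simply connected, it admits a local isometry to the plane. The two paths have the same endpoints, so they are mapped to the same parametrized segment. They therefore have the same initial velocity, and $\zeta=\gamma_e$.
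\end{proof}

Define
\[
J_s(\xi)=\min_{\xi'\in\R^D}\Big\{\frac{|\xi'|^2}{1-s}+\frac{|\xi'-\xi|^2}s-2g(\xi')\Big\}.
\]
Since $g$ is Lipschitz, $J_s(\xi)\to|\xi|^2-2g(\xi)$ locally uniformly as $s\to0$.

For $u=(\xi,w)\in T_pS$ with $\eps|u|<s$, let $q_u=\exp_p(\eps u)$ in the cylinder. Meridians from the pole of $N$ are minimizing, so $\log_pq_u=\eps u$. Every point at distance less than $s$ from $p$ is of this form.

\begin{lem}\label{lem:expansion}
Uniformly for $u=(\xi,w)$ in a bounded set, as $\eps\to0$,
\begin{align}
d^2(x_0,q_u)-d^2(x_0,p)+2\eps\langle v_0,u\rangle&=\eps^2\big(w^2+J_s(\xi)+o(1)\big),\label{eq:x0}\\
d^2(x_e,q_u)-d^2(x_e,p)+2\eps\langle v_e,u\rangle&\in\big[k\eps^2|u|^2,\ \eps^2|u|^2\big].\label{eq:xe}
\end{align}
\end{lem}

\begin{proof}
The bounds \eqref{eq:xe} follow from Lemma~\ref{lem:ext}, Theorem~\ref{thm:hug} and \eqref{eq:log}. For \eqref{eq:x0}, use \eqref{eq:dist} with $h=1-s$, $h'=s-\eps w$ and $t'=\eps\xi+O(\eps^3)$. A minimizer $t$ tends to $0$. Comparing it with the competitor $t'$ in \eqref{eq:taylor} gives
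\[
\frac{|t-t'|^2}{h'}-c|t|^2\le O(\eps^2)+O(|t|^4).
\]
Since $1/h'\to1/s>c$, it follows that $t=O(\eps)$. Substituting $t=\eps\xi'$ in \eqref{eq:taylor} now gives
\[
d(x_0,q_u)=1-\eps w+\tfrac12\eps^2J_s(\xi)+o(\eps^2).
\]
Squaring proves \eqref{eq:x0}.
\end{proof}

\subsection{Optimality of the constant}

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{it:lower}]
Increasing $\li$ and $\lo$ only strengthens admissibility, and $(2/k-1)^2\to\infty$ as $k\downarrow0$. It is therefore enough to treat $k>0$. In this case $p$ is a barycenter of the measure \eqref{eq:P}, by Lemma~\ref{lem:ext}, Theorem~\ref{thm:hug} and the fact that the velocities have mean zero. So $(S,P,p)$ is admissible for small $\eps$.

Since $2/k-1=1+2\varrho/(1-\varrho)$, we can choose $c\in(0,\varrho)$, $T\in(0,2/(1-c))$ and $A\in(0,1+cT)$ with $A^2>C$. For a unit vector $\omega\in\R^D$ and $u=(\xi,w)$, put
\[
\Phi_\omega(u)=|u|^2-2\langle\omega,\xi\rangle-c\,(2T|\xi|-T^2)_+ ,
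\]
and let
\[
\Phi_*=cT^2-(1+cT)^2=-1-cT\big(2-(1-c)T\big)<-1 .
\]
At $u_\omega=((1+cT)\omega,0)$ we have $\Phi_\omega(u_\omega)\le\Phi_*$. Treating the two branches of the positive part separately, we also get
\[
\Phi_\omega(u)\ge\min\big\{-1,\ \Phi_*+(1+cT-|\xi|)^2\big\}\quad\text{for all }u .
\]
Hence there is $\Delta>0$, independent of $D$ and $\omega$, such that
\begin{equation}\label{eq:gap}
\Phi_\omega(u)\ge\Phi_\omega(u_\omega)+\Delta\qquad\text{whenever }|u|\le A .
\end{equation}

We now make the empirical variance functional close to some $\Phi_\omega$ on the ball $U=\{|u|\le1+cT\}$. Fix a small $\eta>0$ and choose the parameters in the following order.
\begin{enumerate}[(a)]
\item Choose $D$ so that a vector $Z\sim\mathcal N(0,I_D/D)$ satisfies $\big||Z|-1\big|<\eta$ with probability greater than $1-\eta$.
\item Choose a profile with $0\le c(2T|\xi|-T^2)_+-2g(\xi)\le\eta$. One is given by $g(\xi)=cT\chi(|\xi|-T/2)$, where $\chi$ is a smooth convex approximation from below of the positive part, zero on $(-\infty,0]$ and eventually affine.
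\item Choose $s$ satisfying \eqref{eq:s} such that $J_s(\xi)$ is within $\eta$ of $|\xi|^2-2g(\xi)$ on $U$.
\item Choose $\delta$ so small that $\li R'>s$ and $2\delta\sup_U\big(2|u|^2+|J_s(\xi)|\big)\le\eta$.
\item The law of $\log_pX_1$ does not depend on $\eps$. It is centered, with covariance
\[
\Sigma=\operatorname{diag}\big(\delta R^2I_D/D,\ 1-\delta+\delta R'^2\big)
\]
of trace $\sigma^2$. As $R\to\infty$, $\Sigma/\sigma^2\to\operatorname{diag}(I_D/D,0)$. Choose $R$ so that $\mathcal N(0,\Sigma/\sigma^2)$ gives probability greater than $1-\eta$ to the open $\eta$-neighborhood of $\{(\omega,0):|\omega|=1\}$.
\end{enumerate}

Finally put $\eps=\sigma/\sqrt n$ and $M_n=\frac1{n\eps}\sum_i\log_pX_i$. By the central limit theorem and the law of large numbers, the following event has probability at least $1-2\eta$ for large $n$: $P_n(\{x_0\})\ge1-2\delta$, and $|M_n-(\omega,0)|<\eta$ for some unit vector $\omega$. On this event, Lemma~\ref{lem:expansion} and (b)--(d) give
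\[
\sup_{u\in U}\Big|\frac1{n\eps^2}\sum_{i=1}^n\big(d^2(X_i,q_u)-d^2(X_i,p)\big)-\Phi_\omega(u)\Big|\le3\eta+2(1+cT)\eta+o(1),
\]
where the $o(1)$ term is deterministic. For small $\eta$ and large $n$ the right side is less than $\Delta/2$. By \eqref{eq:gap}, the empirical variance functional is then smaller at $q_{u_\omega}$ than at any point within distance $A\eps$ of $p$. Every empirical barycenter thus satisfies $d(b_n,p)>A\eps$ on the event, and
\[
\E\,d^2(b_n,p)\ge(1-2\eta)A^2\,\frac{\sigma^2}n .
\]
This exceeds $C\sigma^2/n$ if $\eta$ was chosen small enough.
\end{proof}

\subsection{Failure of uniqueness}

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{it:nonunique}]
Now $\varrho>1$. Take $D=1$, $R=1$ and $c\in(1,\varrho)$. Approximating $c(2|\xi|-1)_+$ as in (b) above gives a profile with $2g(1)>1$. Choose $s$ satisfying \eqref{eq:s} with $J_s(1)<0$. Then choose $\delta$ so small that $\li R'>s$, $\delta\varrho<1$ and $(1-\delta)J_s(1)+\delta<0$.

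Carry out the construction for each profile $\nu g$, $\nu\in[0,1]$. The estimates in the proof of Lemma~\ref{lem:ext} are uniform in $\nu$, so one small $\eps$ serves for all of them. Let
\[
F_\nu(q)=\int\big(d^2(x,q)-d^2(x,p)\big)\ud P(x)
\]
be the resulting function, read in the chart. It is jointly continuous in $(\nu,q)$ and tends to infinity with $|q|$, uniformly in $\nu$. We have $F_0(q)=|q-p|^2$. By Lemma~\ref{lem:expansion} with $u=(1,0)$, we may fix $\eps$ so that $F_1$ takes a negative value.

For the pair $x_0,p$, the only minimizer in \eqref{eq:dist} is $t=0$, since any other would give a second geodesic between the endpoints of $\gamma_0$. By compactness, there is a small open ball $V$ around $p$ with the following property. For all $\nu$ and all $q=(t',y)\in V$, the point $t'$ and the minimizers for $d(x_0,q)$ lie in the interval where $g(\cdot/\eps)$ vanishes. Formula \eqref{eq:dist} then gives $d(x_0,q)\ge|v_0-\log_pq|$. Using Theorem~\ref{thm:hug} for the other two atoms, we obtain
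\[
F_\nu(q)\ge(1-\delta+\delta k)\,d^2(p,q)=(1-\delta\varrho)\,d^2(p,q)\ge0\qquad(q\in V).
\]
The minimum of $F_\nu$ outside $V$ is continuous in $\nu$, positive at $\nu=0$ and negative at $\nu=1$. It therefore vanishes for some $\nu$. For this $\nu$, both $p$ and a point outside $V$ are barycenters of $P$, and $(S,P,p)$ is admissible by Lemma~\ref{lem:ext}.
\end{proof}

\end{document}
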